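# A COUNTEREXAMPLE AND A CORRECTED CONVERGENCE THEOREM FOR A SPLIT FIXED POINT AND VARIATIONAL INCLUSION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** L. Zhang proposed a line-search algorithm for a split fixed point and variational inclusion problem and asserted that it converges strongly for continuous pseudocontractions. We show that this assertion is false in infinite dimensions, by means of a locally Lipschitz pseudocontraction and a suitably chosen admissible sequence of anchoring parameters. We also give a short, self-contained proof of a corrected theorem: under Zhang's hypotheses, the asserted convergence is equivalent to one condition on the residuals. This condition holds if the step sizes stay away from zero, or if the pseudocontractions are uniformly continuous on bounded sets. In particular, it holds in finite dimensions.

*2020 Mathematics Subject Classification.* 47H05, 47H10, 47J25, 65K15.

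*Key words and phrases.* Split problem, pseudocontraction, line search, Halpern iteration, Hundal's example.

## 1. Introduction

Consider real Hilbert spaces $\mathcal H_1,\mathcal H_2$ linked by a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$. Each $\mathcal H_i$ carries a maximal monotone operator $\phi_i$, an inverse strongly monotone mapping $\psi_i$ and a continuous pseudocontraction $\varphi_i$. We are concerned with finding $p$ such that

$$p\in Fix(\varphi_1)\cap(\phi_1+\psi_1)^{-1}(0),\qquad Ap\in Fix(\varphi_2)\cap(\phi_2+\psi_2)^{-1}(0).\tag{1.1}$$

Write $\Gamma$ for the set of solutions.

**Special cases.** (i) Taking $\phi_i=\psi_i=0$ leaves a split fixed point problem of the type studied by Censor and Segal [6]. (ii) Taking $\varphi_i=I$ leaves Moudafi's split monotone variational inclusion [13].

Zhang [16] approached (1.1) by combining forward–backward steps, Ishikawa-type steps [9] with a line search, a Landweber-type step as in [5], and Halpern's anchoring [7]. The main result, [16, Theorem 3.2], asserts strong convergence to the projection of the anchor onto $\Gamma$. In passing to (3.26)–(3.29) of that paper, the proof discards the squared step sizes $\alpha_n^2$ and $\theta_n^2$, although no positive lower bound for them has been established.

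This gap cannot be filled. **Theorem 3.2 of [16] is false as stated**, so it has no proof at full strength. We prove two results in its place.

- Under the hypotheses of [16], the asserted convergence holds if and only if the residual condition (3.2) below holds (Theorem 3.2). This covers step sizes bounded away from zero, as tacitly used in [16]. It also covers all pseudocontractions that are uniformly continuous on bounded sets (Corollary 3.3).
- In an infinite-dimensional space there are data satisfying every hypothesis of [16] whose iterates do not converge to the solution, even weakly (Theorem 4.1). The anchoring parameters are part of the construction. We make no claim about a prescribed choice such as $1/(n+2)$.

The closest general convergence result is the theorem of Aoyama, Kimura and Kohsaka [2] on Halpern's iteration for strongly quasinonexpansive sequences; see also [1, Theorem 5.3]. It assumes a demiclosedness property, whose role is played here by (3.2). Proofs in this area, including that of [16], usually split into two cases and invoke the lemmas of Xu [15] and Maingé [11], or use the combined lemma of Saejung and Yotkaew [14].

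Our proof uses none of these results and has no case distinction. We show directly that the squared error eventually either lies below a given threshold or drops by a fixed multiple of the anchoring parameter. Threshold arguments are a familiar device for recursive inequalities, and we do not claim the device as new. A short computation for the line-search step also replaces the estimates (3.12)–(3.19) of [16]. The counterexample builds on Hundal's example [8], which is not needed for the convergence proof.

## 2. Notations and Lemmas

In this section $\mathcal H$ is a real Hilbert space, and $\rightharpoonup$ denotes weak convergence. A mapping $T$ is *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y$. A mapping $\varphi$ is *pseudocontractive* if $I-\varphi$ is monotone. A mapping $\psi$ is *$\kappa$-inverse strongly monotone*, where $\kappa>0$, if $\langle\psi x-\psi y,x-y\rangle\ge\kappa\|\psi x-\psi y\|^2$ for all $x,y$.

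We use two textbook facts [3]. The resolvent of a maximal monotone operator is single-valued and everywhere defined. If $\Gamma$ is nonempty, closed and convex and $q=proj_\Gamma(v)$, then

$$\langle v-q,p-q\rangle\le0\qquad(p\in\Gamma).\tag{2.1}$$

The first two lemmas are standard (see [3, 12]), and we include their proofs.

**Lemma 2.1.** *Let $T:\mathcal H\to\mathcal H$ be continuous and monotone. Then $T^{-1}(0)$ is closed and convex. If $p_n\rightharpoonup p$ and $Tp_n\to0$, then $Tp=0$.*

*Proof.* We have $Tp=0$ if and only if $\langle Ty,y-p\rangle\ge0$ for all $y$. One direction is monotonicity. For the other, take $y=p-tTp$, divide by $t$ and let $t\downarrow0$. These inequalities define a closed convex set of points $p$. For the last assertion, they follow by passing to the limit in $\langle Ty-Tp_n,y-p_n\rangle\ge0$. □

**Lemma 2.2.** *Let $\phi$ be maximal monotone, let $\psi$ be $\kappa$-inverse strongly monotone, and let $0<\omega<2\kappa$. Then $G=(I+\omega\phi)^{-1}(I-\omega\psi)$ satisfies $Fix(G)=(\phi+\psi)^{-1}(0)$ and*

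$$\|Gx-Gy\|^2\le\|x-y\|^2-\Big(1-\frac{\omega}{2\kappa}\Big)\|(x-Gx)-(y-Gy)\|^2.$$

*In particular, $G$ is nonexpansive, so $I-G$ is continuous and monotone.*

*Proof.* The equation $u=Gx$ means $x-u-\omega\psi x\in\omega\phi(u)$, which identifies $Fix(G)$. Put $r=(x-Gx)-(y-Gy)$ and $b=\psi x-\psi y$. Monotonicity of $\phi$ gives

$$\langle r,Gx-Gy\rangle\ge\omega\langle b,x-y-r\rangle\ge\omega\big(\kappa\|b\|^2-\|b\|\|r\|\big)\ge-\frac{\omega}{4\kappa}\|r\|^2.$$

Insert this into $\|x-y\|^2=\|Gx-Gy\|^2+\|r\|^2+2\langle r,Gx-Gy\rangle$. □

We next describe the line-search step. Let $\varphi$ be a continuous pseudocontraction and put $T=I-\varphi$. Fix $\eta,\epsilon\in(0,1)$ and $0<\delta<(1-\eta)/2$. Given $u$, let $\alpha$ be the first of the numbers $\delta,\delta\epsilon,\delta\epsilon^2,\dots$ for which $s=u-\alpha Tu$ satisfies

$$\|\varphi(u)-\varphi(s)\|\le\sqrt\eta\,\|Tu\|.\tag{2.2}$$

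This is the test $\alpha^2\|\varphi(u)-\varphi(s)\|^2\le\eta\|u-s\|^2$ of [16]. The search stops at once if $Tu=0$, and it stops by continuity otherwise. Define

$$d=u-\varphi(s),\qquad Wu=u-\frac\alpha2\,d.\tag{2.3}$$

**Lemma 2.3.** *With this notation,*

$$\|d\|\ge(1-\sqrt\eta)\|Tu\|,\qquad 2\langle Ts,Tu\rangle\ge\|d\|^2,\tag{2.4}$$

*and $\|Wu-q\|^2\le\|u-q\|^2-\|u-Wu\|^2$ for every $q\in Fix(\varphi)$.*

*Proof.* The test (2.2) reads $\|d-Tu\|\le\sqrt\eta\|Tu\|$. This gives the first inequality and, after squaring, $2\langle d,Tu\rangle\ge\|d\|^2+(1-\eta)\|Tu\|^2$. Since $d=\alpha Tu+Ts$ and $2\alpha\le1-\eta$, the second inequality follows. If $Tq=0$, monotonicity yields

$$\langle d,u-q\rangle=\alpha\langle Tu,u-q\rangle+\langle Ts,s-q\rangle+\alpha\langle Ts,Tu\rangle\ge\frac\alpha2\|d\|^2.$$

Hence $\|Wu-q\|^2=\|u-q\|^2-\alpha\langle d,u-q\rangle+\frac{\alpha^2}4\|d\|^2\le\|u-q\|^2-\frac{\alpha^2}4\|d\|^2$. □

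## 3. Iterative method and convergence result

The standing assumptions are those of [16].

**(Con 1)** The bounded linear operator $A$ is nonzero. For $i=1,2$, the operator $\phi_i:\mathcal H_i\to2^{\mathcal H_i}$ is maximal monotone, $\psi_i:\mathcal H_i\to\mathcal H_i$ is $\kappa_i$-inverse strongly monotone, and $\varphi_i:\mathcal H_i\to\mathcal H_i$ is a continuous pseudocontraction.

**(Con 2)** The parameters satisfy $0<\beta<\|A\|^{-2}$, $0<\omega_i<2\kappa_i$, $\delta_1,\delta_2,\epsilon\in(0,1)$, $0<\delta<\frac12(1-\max\{\delta_1,\delta_2\})$ and $\beta_n\in(0,1)$.

Put $G_i=(I+\omega_i\phi_i)^{-1}(I-\omega_i\psi_i)$ and $T_i=I-\varphi_i$. Let $W_i$ be the mapping (2.3) for $\varphi=\varphi_i$ and $\eta=\delta_i$. Zhang's method then takes the following form.

**Algorithm 3.1** ([16]). *Choose $\hat v,x_0\in\mathcal H_1$, and repeat for $n=0,1,\dots$*

*Step 1. Put $u_n=G_1x_n$ and $w_n=W_1u_n$. Denote the accepted step size by $\alpha_n$.*

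*Step 2. Put $y_n=G_2Aw_n$ and $z_n=W_2y_n$. Denote the accepted step size by $\theta_n$.*

*Step 3. Put $v_n=w_n-\beta A^*(Aw_n-z_n)$ and $x_{n+1}=\beta_n\hat v+(1-\beta_n)v_n$.*

The only further hypotheses in [16, Theorem 3.2] are

$$\Gamma\ne\emptyset,\qquad\beta_n\to0,\qquad\sum_n\beta_n=\infty.\tag{3.1}$$

**Theorem 3.2.** *Assume (Con 1), (Con 2) and (3.1). Then $x_n\to proj_\Gamma(\hat v)$ strongly if and only if, along every subsequence,*

$$\alpha_n\|T_1u_n\|+\theta_n\|T_2y_n\|\to0\quad\Longrightarrow\quad\|T_1u_n\|+\|T_2y_n\|\to0.\tag{3.2}$$

*Proof.* By Lemmas 2.1 and 2.2, $\Gamma$ is closed and convex. Put $q=proj_\Gamma(\hat v)$, $\tau_n=\|x_n-q\|^2$ and $c_i=1-\omega_i/(2\kappa_i)\in(0,1)$. Lemmas 2.2 and 2.3 give

$$\begin{aligned}\|w_n-q\|^2&\le\tau_n-c_1\big(\|x_n-u_n\|^2+\|u_n-w_n\|^2\big),\\ \|z_n-Aq\|^2&\le\|Aw_n-Aq\|^2-c_2\big(\|Aw_n-y_n\|^2+\|y_n-z_n\|^2\big).\end{aligned}$$

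Expanding the square and using $\beta\|A\|^2\le1$, we also have

$$\|v_n-q\|^2\le\|w_n-q\|^2+\beta\big(\|z_n-Aq\|^2-\|Aw_n-Aq\|^2\big).$$

Let $r_n$ be the sum of the four squared increments above, and let $c=\min\{c_1,\beta c_2\}$. Then

$$\|v_n-q\|^2\le\tau_n-cr_n.\tag{3.3}$$

By induction $\|x_n-q\|\le\max\{\|x_0-q\|,\|\hat v-q\|\}$. Moreover $\|u_n-q\|\le\|x_n-q\|$ and $\|y_n-Aq\|\le\|A\|\|x_n-q\|$. Thus $x_n,u_n,y_n,v_n$ are bounded. If $x_n\to q$, then $u_n\to q$ and $y_n\to Aq$, so (3.2) holds by continuity.

Conversely, assume (3.2). Put $\lambda_n=\beta_n/(1-\beta_n)$, so that $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Since $v_n-q=(x_{n+1}-q)+\lambda_n(x_{n+1}-\hat v)$, expanding the left side of (3.3) and dropping the term in $\lambda_n^2$ gives

$$\tau_{n+1}-\tau_n+cr_n+2\lambda_n\tau_{n+1}\le2\lambda_n\langle\hat v-q,x_{n+1}-q\rangle.\tag{3.4}$$

Fix $\xi>0$. We claim that

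$$\tau_{n+1}\le\max\{\xi,\ \tau_n-\xi\lambda_n\}\quad\text{for all large }n.\tag{3.5}$$

If not, (3.4) shows that along a subsequence

$$cr_n/\lambda_n+\xi<2\langle\hat v-q,x_{n+1}-q\rangle.\tag{3.6}$$

We work along this subsequence, refined so that $x_n\rightharpoonup p$. The right side of (3.6) is bounded, so $r_n\to0$. Consequently $u_n,w_n,v_n,x_{n+1}\rightharpoonup p$ and $Aw_n,y_n\rightharpoonup Ap$.

By (2.3) and (2.4), $\alpha_nT_1u_n\to0$ and $\theta_nT_2y_n\to0$. In view of (3.2), all four sequences

$$(I-G_1)x_n,\qquad T_1u_n,\qquad(I-G_2)Aw_n,\qquad T_2y_n$$

tend to zero. Lemma 2.1 gives $p\in\Gamma$. Now (3.6) implies $\xi\le2\langle\hat v-q,p-q\rangle$, contrary to (2.1). This proves (3.5).

Iterating (3.5) from a large index $N$ gives

$$\tau_{n+1}\le\max\Big\{\xi,\ \tau_N-\xi\sum_{j=N}^n\lambda_j\Big\}.$$

The right side equals $\xi$ for large $n$. Since $\xi$ was arbitrary, $\tau_n\to0$. □

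**Corollary 3.3.** *Assume (Con 1), (Con 2) and (3.1). Then $x_n\to proj_\Gamma(\hat v)$ strongly in each of the following cases:*

(i) *$\inf_n\alpha_n>0$ and $\inf_n\theta_n>0$;*

(ii) *$\varphi_1$ and $\varphi_2$ are uniformly continuous on bounded sets.*

*Case (ii) includes Lipschitz pseudocontractions, and all continuous pseudocontractions when both spaces are finite-dimensional.*

*Proof.* In case (i), condition (3.2) is immediate. For case (ii) we use the usual rejected-step argument (compare [10]). Suppose that along a subsequence $\alpha_nT_1u_n\to0$ while $\|T_1u_n\|\ge\xi>0$. Then $\alpha_n\to0$, so eventually the step $\alpha_n/\epsilon$ was tried and rejected. The points $s_n'=u_n-(\alpha_n/\epsilon)T_1u_n$ therefore satisfy

$$\|u_n-s_n'\|\to0,\qquad\|\varphi_1(u_n)-\varphi_1(s_n')\|>\sqrt{\delta_1}\,\xi.$$

As $\{u_n\}$ is bounded, this contradicts (ii). The same argument applies to $T_2y_n$, so (3.2) holds. □

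The choice $\varphi_i=I$ falls under (ii). Hence [16, Corollary 3.4], on the split variational inclusion problem, remains valid.

## 4. A counterexample

**Theorem 4.1.** *Fix $\delta_1,\delta_2,\delta,\epsilon$ as in (Con 2). On an infinite-dimensional Hilbert space $\mathcal H_1=\mathcal H_2$ there are data satisfying (Con 1), (Con 2) and (3.1), with $A=\varphi_2=I$, with $\varphi_1$ locally Lipschitz and with $\Gamma=\{0\}$, for which the sequence $\{x_n\}$ of Algorithm 3.1 does not converge weakly to $0$.*

We use the following result of Hundal [8]. A simpler construction is given by Bauschke and Tung [4, Proposition 4.1 and Theorem 6.1].

> There exist a real Hilbert space $E$, a closed convex cone $C\subset E$, a closed hyperplane $D\subset E$ with $C\cap D=\{0\}$, and a point $a_0\in E$, such that $a_k=(proj_C\,proj_D)^ka_0$ satisfies $a_k\rightharpoonup0$ and $\inf_k\|a_k\|>0$.

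The idea is that one full line-search step near the anchor starts a copy of Hundal's orbit. Along this orbit the line search accepts only negligible moves. The anchoring can then return the iterate to a neighbourhood of the anchor, where the cycle begins again.

**The forward–backward step.** Let $\mathcal H_1=\mathcal H_2=\mathbb Re_0\oplus E$, an orthogonal sum with $\|e_0\|=1$. Let $\phi_1$ be the normal cone operator of $\mathbb Re_0+C$. Let $\psi_1=I-proj_{\mathbb Re_0+D}$, which is an orthogonal projection and hence $1$-inverse strongly monotone. With $\omega_1=1$, the mapping $G=G_1$ is

$$G(te_0+y)=te_0+proj_C\,proj_D\,y\qquad(t\in\mathbb R,\ y\in E).$$

It is positively homogeneous and commutes with translations along $e_0$. If $proj_C\,proj_D\,y=y$, then $y\in C$ and $\|y\|\le\|proj_Dy\|$, so $y\in C\cap D$. Thus $Fix(G)=\mathbb Re_0$.

Take $A=\varphi_2=I$, $\phi_2=\psi_2=0$, $\kappa_2=\omega_2=1$ and $\beta=\frac12$. Then $v_n=w_n$ in Algorithm 3.1.

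**The pseudocontraction.** Hundal's orbit meets the line $\mathbb Ra_0$ only finitely often, since weak and strong convergence agree on a line. Restarting at the last such point and rescaling, we may assume that $\|a_0\|=1$ and $a_k\notin\mathbb Ra_0$ for $k\ge1$.

For $k\ge1$ put $b_k=a_k-\langle a_k,a_0\rangle a_0$ and $e_k=b_k/\|b_k\|$. Since $b_k\neq0$ and $b_k-a_k\to0$, the number $\gamma=\inf_{k\ge1}\|b_k\|$ is positive. Hence

$$e_k\rightharpoonup0,\qquad e_k\perp e_0,\qquad e_k\perp a_0,\qquad\langle a_k,e_k\rangle\ge\gamma\qquad(k\ge1).$$

The function $\sigma(u)=\sup_{k\ge1}\langle u,e_k\rangle$ is $1$-Lipschitz and positively homogeneous. It is unchanged by adding multiples of $e_0$ or $a_0$ to $u$. Set

$$\rho=\frac{16}{\delta\gamma},\qquad M=\frac{\rho(\rho+3)}2,\qquad x_0=\hat v=Me_0,\qquad g=\frac{e_0-a_0}{\sqrt2},$$

and let $B$ be the closed ball of radius $M$ about $0$.

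Let $h(t)=\exp(t)-1-t$ for $t\ge0$ and $h(t)=0$ for $t<0$. This function is convex, its derivative is locally Lipschitz, and $0\le h\le h'$. Define

$$f_0(u)=\tfrac12\langle u,g\rangle^2,\qquad f_k(u)=h\big(N_k(\langle u,e_k\rangle-1)\big)\quad(k\ge1),\qquad f=\sum_{k\ge0}f_k,$$

where $N_1<N_2<\cdots$ are chosen successively so that

$$N_k\ge\frac{2^{k+1}M}{1-\sqrt{\delta_1}},\qquad h(N_k/k)\ge\sup_B\,(f_0+\dots+f_{k-1}).\tag{4.1}$$

This is a variant of the classical construction of continuous convex functions that are unbounded on a ball.

Because $e_k\rightharpoonup0$, only finitely many $f_k$ are not identically zero on any given ball of radius $\frac12$. So $f$ is convex with locally Lipschitz gradient $T=\nabla f$, and $\varphi_1=I-T$ is a locally Lipschitz pseudocontraction. Its fixed points are the minimizers of $f$, that is, the zeros of $f$. The only one on $\mathbb Re_0$ is $0$, so $\Gamma=\{0\}$. Write $W=W_1$.

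**Lemma 4.2.** (i) *If $\sigma(u)\le1$, then $Wu=u-\frac\delta2\langle u,g\rangle g$.*

(ii) *If $u\in B$ and $\langle u,e_k\rangle\ge1+1/k$ for some $k\ge1$, then $\|Wu-u\|\le2^{-k}$.*

*Proof.* (i) On the set $\{\sigma\le1\}$, the mapping $\varphi_1$ is the projection onto $g^\perp$. The first trial point $s=u-\delta\langle u,g\rangle g$ lies in this set, so $\varphi_1(s)=\varphi_1(u)$. The step $\delta$ is accepted, and $d=\langle u,g\rangle g$.

(ii) By (4.1), $f_k(u)\ge\sum_{j<k}f_j(u)$, so $\sum_{j\ge k}f_j(u)\ge f(u)/2>0$. We have $\langle\nabla f_0(u),u\rangle\ge0$. For $j\ge1$ we have $\langle\nabla f_j(u),u\rangle\ge N_jf_j(u)$, because $h'\ge h$ and both sides vanish unless $\langle u,e_j\rangle>1$. Therefore

$$M\|Tu\|\ge\langle Tu,u\rangle\ge N_kf(u)/2.$$

For the accepted step, convexity and (2.4) give

$$f(u)\ge f(u)-f(s)\ge\alpha\langle Ts,Tu\rangle\ge\frac\alpha2\|d\|^2\ge(1-\sqrt{\delta_1})\,\|u-Wu\|\,\|Tu\|.$$

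Combining these estimates, $\|u-Wu\|\le2M/\big((1-\sqrt{\delta_1})N_k\big)\le2^{-k}$. □

**The anchoring parameters.** By the properties of $G$, the points $u_n=Gx_n$ satisfy $u_0=\hat v$ and

$$u_{n+1}=\beta_n\hat v+(1-\beta_n)GWu_n.\tag{4.2}$$

Neither $G$ nor $W$ increases norms, so this recursion preserves $B$. Put

$$K=\{u\in B:\ \|u-\hat v\|\le\rho,\ \sigma(u)\le1\}.$$

**Lemma 4.3.** *Let $u_0\in K$ and $0<\bar b<1$. There are finitely many numbers $\beta_0,\dots,\beta_{m-1}\in(0,\bar b)$, with sum at least $\frac12$, such that (4.2) gives $u_m\in K$.*

*Proof. Stage 1: following Hundal's orbit.* First run (4.2) indefinitely with $\beta_k=2^{-k-1}\min\{\bar b,1/M\}$. Then $\|u_{k+1}-GWu_k\|\le2M\beta_k\le2^{-k}$. Put

$$\mu=\delta M/4,\qquad p_k=(M-\mu)e_0+\mu a_k.$$

Then $Gp_k=p_{k+1}$ and $\langle p_k,e_k\rangle\ge\mu\gamma=2(\rho+3)$ for $k\ge1$. Lemma 4.2(i) gives $W\hat v=p_0$ and $\|Wu_0-p_0\|\le\rho$. Thus the estimate

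$$\|u_k-p_k\|\le\rho+3-2^{2-k}\tag{4.3}$$

holds for $k=1$. If it holds for some $k\ge1$, then $\langle u_k,e_k\rangle\ge\rho+3>2$, and Lemma 4.2(ii) gives

$$\|u_{k+1}-Gu_k\|\le2^{1-k}.\tag{4.4}$$

This implies (4.3) for $k+1$. Hence (4.3), (4.4) and $\sigma(u_k)\ge\rho+3$ hold for all $k\ge1$.

By (4.4), $\|u_{k+1}\|\le\|Gu_k\|+2^{1-k}\le\|u_k\|+2^{1-k}$. So $\|u_k\|$ and $\|Gu_k\|$ converge to the same limit, and Lemma 2.2 with $y=0$ gives $u_k-Gu_k\to0$. By Lemma 2.1, every weak cluster point of $\{u_k\}$ lies in $\mathbb Re_0$. In particular, $\langle u_k,e_i\rangle\to0$ for each fixed $i\ge1$.

From now on let $k\to\infty$ along a subsequence on which $\sigma(u_k)\to\sigma_*$. Note that $\rho+3\le\sigma_*\le M$.

*Stage 2: returning to $K$.* Choose an integer $L\ge1$ so large that $b=1-\sigma_*^{-1/(L-1/2)}<\bar b$, and put $\nu_j=(1-b)^j$. Then

$$\nu_j\sigma_*>1\quad(0\le j<L),\qquad\nu_L\sigma_*<1.$$

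Stop Stage 1 at $u_k^0=u_k$, and take $L$ steps of (4.2) with parameter $b$, obtaining $u_k^1,\dots,u_k^L$. We claim that, in norm as $k\to\infty$,

$$u_k^j=(1-\nu_j)\hat v+\nu_ju_k+o(1)\qquad(0\le j\le L).\tag{4.5}$$

This is trivial for $j=0$. Suppose it holds for some $j<L$. Then $\sigma(u_k^j)\to\nu_j\sigma_*>1$, so for large $k$ there is an index $i(k)\ge1$ with

$$\langle u_k^j,e_{i(k)}\rangle\ge\tfrac12(1+\nu_j\sigma_*)>1.$$

Since $\langle u_k^j,e_i\rangle\to0$ for each fixed $i\ge1$, we have $i(k)\to\infty$. Lemma 4.2(ii) now gives $Wu_k^j-u_k^j\to0$. By the properties of $G$,

$$GWu_k^j=(1-\nu_j)\hat v+\nu_jGu_k+o(1)=(1-\nu_j)\hat v+\nu_ju_k+o(1).$$

Substitution in (4.2) proves (4.5) for $j+1$.

Taking $j=L$, we obtain $\sigma(u_k^L)\to\nu_L\sigma_*<1$ and

$$\limsup_k\|u_k^L-\hat v\|\le2M\nu_L<\frac{2M}{\rho+3}=\rho.$$

So $u_k^L\in K$ for a large $k$ in the subsequence. Finally, the parameters used have sum at least $Lb\ge1-\nu_L>1-1/\sigma_*>\frac12$. □

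*Proof of Theorem 4.1.* Starting from $\hat v\in K$, apply Lemma 4.3 repeatedly with $\bar b=\frac12,\frac13,\frac14,\dots$, and concatenate the resulting blocks of parameters. This produces $\beta_n\in(0,1)$ with $\beta_n\to0$ and $\sum\beta_n=\infty$, such that $u_n\in K$ for infinitely many $n$. For these $n$,

$$\langle x_n,e_0\rangle=\langle u_n,e_0\rangle\ge M-\rho>0.$$

Hence $\{x_n\}$ does not converge weakly to $proj_\Gamma(\hat v)=0$. □
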